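# Kolmogorov's Superposition Theorem with Small Translates of a Single Term

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Sprecher's universal form of Kolmogorov's theorem uses equally spaced translates of one inner function $\psi$, together with either $2n+1$ outer functions or one outer function and $2n+1$ additive constants. We show that with the same $\psi$ and an explicit sequence of integrally independent translations, one outer function and no constants suffice. Thus every continuous function on the unit cube of dimension $n\ge2$ is a sum of $2n+1$ translates of a single function $\Phi[\sum\lambda_p\psi(x_p)]$. Almost every choice of translations in $[0,1/120]$ also works, so they can be arbitrarily small. With Sprecher's own translations this is impossible, for any fixed continuous inner function and any fixed output coefficients. For small translations it is also impossible to make the weights $\lambda_p$ equal.*

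**Keywords**—Kolmogorov superpositions, Universal inner function, Single outer function, Weight sharing, Integral independence, Lower bounds.

Throughout, $\mathcal E=[0,1]$, $\mathcal D_0=[0,1/5!]$ and $\mathcal D_1=[0,1+1/5!]$. For $x\in\mathbb R^n$ and real $t$, the point $x+t$ is obtained by adding $t$ to every coordinate. A sequence is **integrally independent** if no nontrivial finite integer combination of its terms vanishes.

Kolmogorov (1957) represented each continuous function of $n$ variables by $2n+1$ outer functions applied to sums of fixed inner functions of one variable. Sprecher (1993) found one inner function that serves for all $n$. Given positive integrally independent weights $\lambda_1,\lambda_2,\dots$, he constructs a continuous increasing function $\psi:\mathcal D_1\to\mathcal D_1$ such that, with

$$\xi(x)=\sum_{p=1}^n\lambda_p\psi(x_p),\tag{1}$$

every continuous $f:\mathcal E^n\to\mathbb R$, $n\ge2$, has the form

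$$f(x)=\sum_{q=0}^{2n}\Phi_q[\xi(x+qs_n)],\qquad s_n=\sum_{r=2n+2}^\infty\frac1{r!}.\tag{2}$$

He remarks that the step can be made independent of $n$ by continuing $\psi$ to a half-line, and that the $\Phi_q$ can be merged by adding constants to their arguments. We show that neither device is needed once equal spacing is given up.

THEOREM 1. *Let $\{\lambda_p\}$ be positive and integrally independent, let $\psi$ be Sprecher's function for these weights, and put*

$$a_q=\sum_{r=6}^\infty\frac{\lfloor r^{1/(q+2)}\rfloor}{r!},\qquad q=0,1,2,\dots.\tag{3}$$

*For every $n\ge2$ and every continuous $f:\mathcal E^n\to\mathbb R$ there is a continuous function $\Phi$ such that*

$$f(x_1,\dots,x_n)=\sum_{q=0}^{2n}\Phi\left[\sum_{p=1}^n\lambda_p\psi(x_p+a_q)\right].\tag{4}$$

*The same conclusion holds in each of the following cases.*

(a) *For each $n$, with the same $\psi$, for almost every $(a_0,\dots,a_{2n})\in\mathcal D_0^{2n+1}$.*

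(b) *For every integrally independent sequence $\{a_q\}$ in $\mathcal D_0$, with a continuous strictly increasing $\psi:\mathcal D_1\to\mathcal D_1$ that depends only on $\{\lambda_p\}$ and $\{a_q\}$.*

The network of Hecht-Nielsen (1987) can therefore be built from $2n+1$ identical branches, which receive slightly displaced copies of the input and whose outputs are added. Their number is optimal. Indeed, Sternfeld (1985) proved that if fixed continuous functions $\xi_1,\dots,\xi_M$ on a cube of dimension $n\geq2$ represent every continuous function as $\sum\Phi_q\circ\xi_q$, with continuous $\Phi_q$, then $M\ge2n+1$.

The earlier forms with one outer function that we know of all keep the terms apart by other means. Lorentz (1962), Hedberg (1971) and Kahane (1975) choose inner functions separately for each $q$, as do the stability theorems of Dzhenzher and Freedman (2025) and Dzhenzher (2026). Stringing such functions together gives (4) with translations so large that the cubes $\mathcal E^n+a_q$ are disjoint. Sprecher (1965, 1993) lets the cubes overlap but adds constants, and the constructive version of Braun and Griebel (2009) has separate outer functions. In Theorem 1 the cubes nearly coincide, and a value assigned to $\Phi$ for the sake of one term reappears in the others at nearby points. The next theorem shows that this interference can make representation impossible.

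THEOREM 2. *Let $n\ge2$.*

(a) *Fix $s>0$, an integer $d\ge1$, real numbers $c_0,\dots,c_d$, and any continuous real function $\xi$ on $[0,1+ds]^n$. Suppose that every continuous $f$ on $\mathcal E^n$ has the form*

$$f(x)=\sum_{q=0}^dc_q\Phi[\xi(x+qs)]\tag{5}$$

*with $\Phi$ continuous. Then $d\,3^d>1/s$. If the $c_q$ are all equal, then $s\ge1$.*

(b) *Fix finitely many coefficients $c_q$ and translations $a_{pq}\in[0,\varepsilon]$. Suppose that every continuous $f$ on $\mathcal E^n$ has the form*

$$f(x)=\sum_qc_q\Phi\left[\sum_{p=1}^n\psi(x_p+a_{pq})\right],\tag{6}$$

*where $\Phi$ and $\psi$ are arbitrary and may both depend on $f$. Then $1+\varepsilon\ge(n!)^{1/n}\ge\sqrt2$.*

Since $1/s_n>(2n+1)(2n+1)!>2n\,3^{2n}$, part (a) excludes the translations in (2) for every $n\ge2$. It also excludes every fixed pattern of commensurable translations once the pattern is scaled down far enough. Part (b) shows that the weights cannot be removed from (4). We do not classify all admissible translations.

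The proof of Theorem 1 uses Kolmogorov's systems of cubes and the duality with measures employed by Sternfeld. Its new ingredient is Lemma 1. That lemma implies that, for $n\ge2$, each coefficient of a nonzero polynomial divisible by $z_0+\dots+z_{2n}$ has absolute value less than $1/(2n)$ times the sum of the absolute values of all its coefficients. This is false for $n=1$, as $z_0^3+z_1^3+z_2^3-3z_0z_1z_2$ shows. The threshold $1/(2n-1)$ that appears below plays the same role as the coherence bound in sparse recovery (Donoho & Elad, 2003; Gribonval & Nielsen, 2003).

## CONSTRUCTION OF THE FUNCTION $u$

We construct a function that equals $1$ at the origin, is small elsewhere, and has translates that sum to zero. We do this first on the lattice

$$\Lambda_M=\Big\{m\in\mathbb Z^M:\sum_qm_q=0\Big\}$$

and then on the line. The unit vectors of $\mathbb Z^M$ are denoted by $e_q$.

LEMMA 1. *For every odd $M\ge5$ there are a number $\kappa_M<1/(M-2)$ and a function $y:\Lambda_M\to\mathbb R$ such that $y(0)=1$, $|y(m)|\le\kappa_M$ for $m\ne0$, and*

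$$\sum_qy(m+e_q)=0\qquad\text{whenever}\quad\sum_qm_q=-1.\tag{7}$$

*Proof.* We use induction on $M$ and prove in addition that

$$|y(m)|\le\frac{M+1}{M(M-1)}\qquad\text{if $m$ has exactly two nonzero entries.}\tag{8}$$

The right side of (8) is less than $1/(M-2)$. Call $\{i,j\}$ a *null pair* of $m$ if $m_i+m_j=0$.

*The case $M=5$.* For integers $t$ put

$$\alpha(t)=\begin{cases}1&t=0,\\-1/5&t\equiv0\pmod{12},\ t\ne0,\\-2/5&t\equiv6\pmod{12},\\0&\text{otherwise.}\end{cases}$$

For a pair of indices $i<j$, with remaining indices $g<h<l$, let

$$Y_{ij}(m)=\alpha(m_i+m_j)\,(-1)^{m_i}\cos\frac{2\pi(m_g-m_h)}3.\tag{9}$$

Each $Y_{ij}$ satisfies (7). The terms $q=i,j$ cancel, and the terms $q=g,h,l$ are a common multiple of three cosines with sum zero. Put $Y=\sum_{i<j}Y_{ij}$ and $y=Y/10$, so that $y(0)=1$. We show that $|Y(m)|\le16/5$ for $m\neq0$, and that $|Y(m)|\le3$ if $m$ has exactly two nonzero entries. This gives (8) and $\kappa_5=8/25<1/3$.

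A pair contributes only if $6$ divides $m_i+m_j$. Then $m_i$ and $m_j$ have the same parity, and the other three entries sum to zero modulo $3$. These three are either all congruent, and the cosine is $1$, or pairwise incongruent, and the cosine is $-1/2$. Hence $Y$ is invariant under permutations and under $m\mapsto-m$.

Suppose first that some entry is not divisible by $3$. Up to these symmetries there are four possibilities.

| $m$ modulo $3$ | Pairs that can contribute | Bound on $\lvert Y\rvert$ |
|---|---|---|
| $(0,0,0,1,2)$ | three with cosine $-1/2$, one with cosine $1$ | $5/2$ |
| $(0,1,1,2,2)$ | four with cosine $-1/2$ | $2$ |
| $(0,0,1,1,1)$ | one with cosine $1$ | $1$ |
| $(1,1,1,1,2)$ | four with cosine $1$ | $3$ |

In the last row, $Y=(-1)^{m_5}\sum_{i\le4}\alpha(m_i+m_5)$. If all four arguments vanished, $\sum m_q=0$ would force $m_5=0$. The sum therefore lies in $[-8/5,3]$.

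Now let $m\ne0$ have all entries divisible by $3$. Then $Y$ is the sum of $\alpha(m_i+m_j)$ over pairs of even entries, minus the same sum over pairs of odd entries. The number of odd entries is $0$, $2$ or $4$.

- *No odd entries.* At most six of the ten pairs have sum $6$ modulo $12$, so $Y\ge-16/5$. There are at most four null pairs. Indeed, if $m$ has three, two or one zero entries, it has at most four, one or four null pairs, respectively. If it has no zero entry, five null pairs would require the form $(t,t,t,-t,-t)$, whose sum is not zero. Hence $Y\le4-6/5=14/5$. When $m$ has exactly two nonzero entries there are four null pairs, so also $Y\ge8/5$.

- *Two odd entries.* If the three even entries vanish, then $Y=3-1=2$. Otherwise at most two pairs of even entries are null. The even pairs then contribute a number in $[-6/5,2]$, and $|Y|\le3$.

- *Four odd entries.* Each is $3$ or $9$ modulo $12$. At least two of their six pairs consist of congruent entries, and such a pair has sum $6$ modulo $12$. Hence $-12/5\le-Y\le4-4/5=16/5$.

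This settles $M=5$.

*The inductive step.* Let $M\ge7$, let $y'$ be the function for $M-2$, and let $m^{ij}$ denote $m$ with entries $i$ and $j$ deleted. Define

$$y(m)=\binom M2^{-1}\sum_{\{i,j\}\text{ null}}(-1)^{m_i}\,y'(m^{ij}).\tag{10}$$

Then $y(0)=1$. The contribution of each pair satisfies (7), since the terms $q=i,j$ cancel and the others sum to zero by (7) for $y'$.

If $m$ has exactly two nonzero entries, then (8) for $y'$ gives

$$\binom M2|y(m)|\le1+\binom{M-2}2\frac{M-1}{(M-2)(M-3)}=\frac{M+1}2,$$

which is (8). Any other $m\ne0$ has $z\le M-3$ zero entries, so every $m^{ij}$ is nonzero. Its number of null pairs is at most

$$\binom z2+\frac{(M-z)^2}4\le\binom M2\frac{M-4}{M-2}.\tag{11}$$

By convexity it suffices to check (11) at $z=0$ and $z=M-3$. At $z=0$ it reduces to $M^2-8M+8\ge0$. At $z=M-3$ the left side is $(M-3)(M-4)/2+9/4\le(M+1)(M-4)/2$, which is less than the right side. Thus

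$$|y(m)|\le\kappa_{M-2}\frac{M-4}{M-2}<\frac1{M-2}.\qquad∎$$

From now on $M=2n+1$, indices run from $0$ to $2n$, and $m\cdot a=\sum m_qa_q$.

LEMMA 2. *Let $n\ge2$, and suppose that $m\cdot a\ne0$ for all nonzero $m\in\Lambda_M$. There are a number $\kappa<1/(2n-1)$ and a function $u:\mathbb R\to\mathbb R$, supported on a finite subset of $\{m\cdot a:m\in\Lambda_M\}$, such that*

$$u(0)=1,\qquad|u(t)|\le\kappa\quad(t\ne0),\qquad\sum_{q=0}^{2n}u(t+a_q)=0\quad(|t|\le2).\tag{12}$$

*Proof.* For large $R$ put $\chi(m)=\max(0,1-|m|_1/R)$. Define $u_0(m\cdot a)=\chi(m)y(m)$ for $m\in\Lambda_M$, and $u_0=0$ elsewhere. The error $E(t)=\sum_qu_0(t+a_q)$ has finite support. It can be nonzero only at points $t=m\cdot a$ with $\sum m_q=-1$, and there (7) gives

$$|E(t)|=\Big|\sum_q[\chi(m+e_q)-\chi(m)]\,y(m+e_q)\Big|\le M/R.$$

Relabel so that $a_0$ is the largest translation, and let $\delta=\min_{q\ge1}(a_0-a_q)>0$. Set $v=0$ outside $[a_0-2,a_0+2]$, and require

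$$v(t+a_0)=E(t)-\sum_{q\ge1}v(t+a_q),\qquad-2\le t\le2.\tag{13}$$

The arguments of $v$ on the right lie at least $\delta$ to the left of $t+a_0$. Hence (13) defines $v$ on successive half-open intervals of length $\delta$, in at most $1+4/\delta$ steps. By induction on the steps, $v$ is supported on finitely many points $m\cdot a$ with $m\in\Lambda_M$, and $|v|\le C/R$, where $C$ depends only on $M$ and the number of steps.

For large $R$ the function $u=(u_0-v)/(1-v(0))$ satisfies (12) with $\kappa=(\kappa_M+C/R)/(1-C/R)<1/(2n-1)$. ∎

## PROOF OF THEOREM 1

Let $T$ be a finite set of nonzero real numbers. A **$T$-system** for $\psi$ in dimension $n$ is a finite family of disjoint closed intervals in $\mathcal D_1$ with two properties:

1. The function (1) maps distinct $n$-fold products of the intervals onto disjoint sets.
2. The set $\Gamma$ of uncovered points of $\mathcal D_1$ satisfies $\Gamma\cap(\Gamma+t)=\emptyset$ for all $t\in T$.

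Its *mesh* is the greatest length of its intervals.

We write $\|\mu\|$ for the total variation of a measure. We use the standard fact that a bounded operator $A$ between Banach spaces is onto if and only if $\|A^*\mu\|\ge c\|\mu\|$ for some $c>0$ and all $\mu$ (Rudin, 1991, Chapter 4).

LEMMA 3. *Let $a_0,\dots,a_{2n}\in\mathcal D_0$ be distinct. Let $u$ have finite support and satisfy (12) with $\kappa<1/(2n-1)$, and let $T$ be the set of nonzero differences of points of its support. If a continuous function $\psi$ has $T$-systems of arbitrarily small mesh in dimension $n$, then every continuous $f$ on $\mathcal E^n$ has a representation (4) with $\Phi$ continuous.*

*Proof.* Let $A:C(\xi(\mathcal D_1^n))\to C(\mathcal E^n)$ send $\Phi$ to the right side of (4). For a finite signed measure $\mu$ on $\mathcal E^n$, let $\nu$ be the sum of its translates by $a_0,\dots,a_{2n}$. Then $\nu$ is carried by $\mathcal D_1^n$, and $A^*\mu$ is the image of $\nu$ under $\xi$.

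*First, $\nu$ controls $\mu$.* Let $\delta$ be the distance between the two smallest translations, and let $V(t)=|\mu|\{x:x_1<t\}$. The translate of $\mu$ by the smallest $a_q$ equals $\nu$ minus the other $2n$ translates. Hence

$$V(t)\le\|\nu\|+2nV(t-\delta).$$

Since $V(t)=0$ for $t\le0$, finitely many iterations give

$$\|\mu\|\le C\|\nu\|,\tag{14}$$

with $C$ independent of $\mu$.

*Second, the gaps carry less than half of $\nu$.* Take any $T$-system and put $G_p=\{x\in\mathcal D_1^n:x_p\in\Gamma\}$. Let $\sigma$ be a Borel function on $\mathbb R^n$ that equals the sign $d\nu/d|\nu|=\pm1$ on $G_p$ and vanishes elsewhere. Set

$$h(x)=\sum_tu(t)\,\sigma(x-t).$$

For $x\in\mathcal E^n$ we have

$$\sum_qh(x+a_q)=\sum_t\Big[\sum_qu(t+a_q)\Big]\sigma(x-t)=0,$$

because $\sigma(x-t)\ne0$ forces $|t|\le2$. Thus $\int h\,d\nu=0$.

By property 2, the sets $G_p+t$ with $u(t)\ne0$ are pairwise disjoint. So $h=\sigma$ on $G_p$ and $|h|\le\kappa$ elsewhere. It follows that

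$$|\nu|(G_p)\le\kappa\big(\|\nu\|-|\nu|(G_p)\big).$$

With $G=\bigcup_pG_p$ this gives

$$2|\nu|(G)\le\theta\|\nu\|,\qquad\theta=\frac{2n\kappa}{1+\kappa}<1.\tag{15}$$

*Third, $A^*\mu$ controls $\nu$.* Given $\eta>0$, choose a continuous $g$ on $\mathcal D_1^n$ with $|g|\le1$ and $\int g\,d\nu\ge(1-\eta)\|\nu\|$. Choose a $T$-system so fine that $g$ varies by at most $\eta$ on each product of its intervals. By property 1 there is a continuous $\Phi$ with $|\Phi|\le1$ that is constant on the image of each product and equal there to a value of $g$ on that product. Then $|\Phi\circ\xi-g|$ is at most $\eta$ off $G$ and at most $2$ on $G$. By (15),

$$\|A^*\mu\|\ge\int\Phi\circ\xi\,d\nu\ge(1-2\eta-\theta)\|\nu\|.$$

Letting $\eta\to0$ and using (14), we obtain $\|A^*\mu\|\ge(1-\theta)C^{-1}\|\mu\|$. Hence $A$ is onto. ∎

It remains to supply the $T$-systems. We use the following property of Sprecher's function (Sprecher, 1993, Lemmas 1, 2 and 4). Put $\gamma_k=\sum_{r>k}1/r!$. For $k\ge n+3$, the function (1) maps distinct $n$-fold products of the intervals

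$$\left[\frac i{k!},\frac{i+1}{k!}-\gamma_k\right],\qquad0\le i<(1+1/5!)\,k!,\tag{16}$$

onto disjoint intervals.

The uncovered points lie in the intervals $(i/k!-\gamma_k,\,i/k!]$, and $k!\gamma_k<1/k$. Therefore (16) is a $T$-system whenever

$$\operatorname{dist}(k!\,t,\mathbb Z)\ge1/k\qquad\text{for all }t\in T.\tag{17}$$

*The translations (3).* They lie in $\mathcal D_0$, because $\sum_{r\ge6}(r-1)/r!=1/5!$. For a nonzero integer vector $m$ we have

$$m\cdot a=\sum_{r\ge6}\frac{b(r)}{r!},\qquad b(r)=\sum_qm_q\lfloor r^{1/(q+2)}\rfloor.$$

The least $q$ with $m_q\ne0$ dominates, so $|b(r)|\to\infty$, while $b(r)=O(\sqrt r)$. Consequently

$$k!\,(m\cdot a)\equiv\frac{b(k+1)}{k+1}+O(k^{-3/2})\pmod1,$$

and $k\operatorname{dist}(k!\,(m\cdot a),\mathbb Z)\to\infty$. In particular $m\cdot a\ne0$, so Lemma 2 applies. For the resulting finite set $T$, condition (17) holds for all large $k$, and Lemma 3 gives (4).

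*Case* (a). Choose $a$ uniformly at random in $\mathcal D_0^{2n+1}$. For $m\ne0$ and $k\ge5$, the number $k!\,(m\cdot a)$ is uniformly distributed modulo $1$. If $F\subset\Lambda_M\setminus\{0\}$ is finite, then (17) fails for $T=\{m\cdot a:m\in F\}$ with probability at most $2|F|/k$. The probability that it fails for all large $k$ is therefore zero. There are countably many sets $F$, so almost surely each of them satisfies (17) for infinitely many $k$. Lemmas 2 and 3 apply as before.

*Case* (b). We use the category method of Hedberg (1971) and Kahane (1975). List the nonzero integer combinations of the $a_q$ as $t_1,t_2,\dots$. Let $X$ be the complete metric space of continuous nondecreasing functions $\mathcal D_1\to\mathcal D_1$, with the uniform metric. Let $U_j$ consist of those that have a $\{t_1,\dots,t_j\}$-system in dimension $j$ whose intervals and gaps are all shorter than $1/j$. This set is open, since property 1 requires finitely many compact images to be disjoint.

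To see that $U_j$ is dense, take a small $h>0$ with $t_1,\dots,t_j\notin h\mathbb Z$. Removing a sufficiently thin open neighborhood of $h\mathbb Z$ from $\mathcal D_1$ leaves intervals with property 2. As $h\to0$, any given member of $X$ is uniformly approximated by members that take distinct rational constant values on these intervals. Such functions have property 1, by the integral independence of the weights.

By Baire's theorem there is a $\psi\in\bigcap_jU_j$. A system in dimension $j$ is also one in each lower dimension. The function $\psi$ is strictly increasing, because every nondegenerate interval contains two intervals of a sufficiently fine system. Lemmas 2 and 3 now give (4) for all $n\ge2$. ∎

Once $R$ is fixed, the proof of Lemma 2 needs $m\mapsto m\cdot a$ to be one-to-one only for $|m|_1\le R+2$, and its constant $C$ is locally uniform in $a$. The category argument applies to any countable set of nonzero numbers $t_j$. So for each $n$, the translation vectors for which (4) holds with a suitable $\psi$ contain an open dense subset of $\mathcal D_0^{2n+1}$. In particular, Theorem 2(a) cannot be strengthened to exclude all commensurable translations.

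## PROOF OF THEOREM 2

We begin with part (a). Let $L=\lceil1/s\rceil$, and choose a small cube $Q$ at the origin such that $Q+js$, $0\le j<L$, are disjoint subsets of $\mathcal E^n$. All cubes here are closed and $n$-dimensional.

If the $c_q$ are equal and $s<1$, then every continuous function on $Q$ has the form

$$f(x+s)-f(x)=c_0\Phi[\xi(x+(d+1)s)]-c_0\Phi[\xi(x)].$$

This is a representation with two terms, contrary to Sternfeld's theorem.

For general coefficients, which clearly cannot all vanish, put $N=L+d$ and $\xi_i(x)=\xi(x+is)$ for $0\le i<N$. For $b\in\mathbb R^L$, let $w(b)\in\mathbb R^N$ be the coefficient vector of $(\sum b_jz^j)(\sum c_qz^q)$. These vectors form a subspace $W$ of codimension $d$. For a finitely supported $\beta:Q\to\mathbb R^L$ define

$$|\beta|=\sum_x|\beta(x)|_1,\qquad\beta^{(i)}=\sum_xw_i(\beta(x))\,\delta_{\xi_i(x)}.$$

The adjoint of the operator in (5) sends the measure $\sum_{x,j}\beta_j(x)\delta_{x+js}$, of norm $|\beta|$, to $\sum_i\beta^{(i)}$. Surjectivity therefore gives a constant $c>0$ with

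$$\sum_i\|\beta^{(i)}\|\ge c|\beta|.\tag{18}$$

After shrinking $Q$ finitely many times, each pair $\{i,j\}$ is of one of two kinds. Either $(\xi_i,\xi_j)(Q)$ is nowhere dense in the plane, or the image of every subcube of $Q$ has interior points. Call pairs of the second kind **free**.

LEMMA 4. *Every set $I$ of $d+1$ indices contains a free pair.*

*Proof.* There is a $b\ne0$ with $w(b)$ supported in $I$. If two distinct points had the same values $\xi_i$ for all $i\in I$, placing $b$ at one and $-b$ at the other would contradict (18). So $(\xi_i)_{i\in I}$ maps $Q$ homeomorphically onto a set $K\subset\mathbb R^{d+1}$.

We finish with a classical projection argument, going back to Nöbeling. If no pair in $I$ is free, all projections of $K$ onto coordinate planes are nowhere dense. Given $\eta>0$, Baire's theorem provides $t\in\mathbb R^{d+1}$ such that no point $z\in K$ has $z_i\in t_i+\eta\mathbb Z$ for two indices $i$. The closed cells of this grid cover each point of $K$ at most twice. Hence $\dim K\le1$, whereas $\dim Q=n\ge2$. ∎

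The next argument is a weighted variant of the array constructions of Sternfeld (1985) and Levin (1990).

LEMMA 5. *There are numbers $\omega_i>0$ such that, for every free pair $S$ and every nonzero $w\in W$,*

$$\sum_{i\in S}\omega_i|w_i|<\sum_{i\notin S}\omega_i|w_i|.\tag{19}$$

*Proof.* Let $\tau^+,\tau^-\in[0,\infty)^N$ and $r\ge0$. Call $(\tau^+,\tau^-,r)$ *attainable* if every subcube $Q'\subset Q$ carries a $\beta$ with $|\beta|=r$ and $\beta^{(i)}=P_i^+-P_i^-$, where $P_i^\pm$ are finitely supported nonnegative measures on $\xi_i(Q')$ of masses $\tau_i^\pm$. The triple $(0,0,0)$ is attainable. Adding the same nonnegative vector to $\tau^+$ and $\tau^-$ preserves attainability.

For $b\in\mathbb R^L$ and a free pair $S$, write $w=w(b)$, with positive and negative parts $w^\pm$. The *move* $(b,S)$ replaces $r$ by $r+|b|_1$, and replaces $\tau_i^\pm$ by

$$\tau_i^\pm-w_i^\mp\quad(i\in S),\qquad\tau_i^\pm+w_i^\pm\quad(i\notin S).$$

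We claim that a move preserves attainability if the new masses are nonnegative.

Let $S=\{i,j\}$, and let $Q'$ be given. Choose an open rectangle $I_i\times I_j\subset(\xi_i,\xi_j)(Q')$, and two of its points that differ in both coordinates. Around preimages of these points choose subcubes $Q^0,Q^1\subset Q'$ so small that, for $l\in S$, the sets $\xi_l(Q^0)$ and $\xi_l(Q^1)$ are disjoint subsets of $I_l$. Realize the old triple by $\beta^0$ on $Q^0$ and by $\beta^1$ on $Q^1$.

For $l\in S$ and $k=0,1$, define a probability measure $\pi_l^k$ on $\xi_l(Q^k)$. It is the normalized measure $P_l^-$ of $\beta^k$ if $w_l>0$, the normalized measure $P_l^+$ if $w_l<0$, and any point mass if $w_l=0$. The measure

$$\tfrac12\big(\pi_i^0\otimes\pi_j^1+\pi_i^1\otimes\pi_j^0\big)$$

is carried by the rectangle, so it is the image under $(\xi_i,\xi_j)$ of a finitely supported probability measure $\rho$ on $Q'$. Each of its atoms takes one coordinate from $Q^0$ and the other from $Q^1$. Hence the support of $\rho$ misses $Q^0\cup Q^1$, and

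$$\beta=\tfrac12(\beta^0+\beta^1)+\rho\,b$$

has norm $r+|b|_1$. For $l\in S$, the term $\rho b$ removes mass $|w_l|$ from the averaged measure of the opposite sign. For $l\notin S$, it adds mass $|w_l|$ with the sign of $w_l$. This proves the claim.

Let $g(b,S)$ have entries $-|w_i(b)|$ on $S$ and $|w_i(b)|$ off $S$. The moves $(b,S)$ and $(-b,S)$ together add $g(b,S)$ to both mass vectors and $2|b|_1$ to $r$.

Suppose that a convex combination $\sum\theta_kg(b_k,S_k)$, with $|b_k|_1=1$, has no positive entry. Start from $(\tau,\tau,0)$, with $\tau$ large enough to permit all the moves $(\pm\theta_kb_k,S_k)$. Perform these moves, and then raise both mass vectors back to $\tau$. We reach $(\tau,\tau,2)$. Repetition makes $r$ arbitrarily large while $\sum_i\|\beta^{(i)}\|\le2\sum_i\tau_i$, contrary to (18).

Thus the compact convex hull of the vectors $g(b,S)$ with $|b|_1=1$ misses the closed negative orthant. Separation gives $\omega\ge0$ whose scalar product with every point of this hull is positive. By compactness, a small perturbation makes all $\omega_i$ positive and preserves this property, which is (19). ∎

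We conclude with a volume argument of the kind used by Linial and Novik (2006) for neighborly polytopes. Give $\mathbb R^N$ the norm $\sum\omega_i|z_i|$, and give the $d$-dimensional space $\mathbb R^N/W$ the quotient norm. The classes $\bar e_i$ of the vectors $e_i/\omega_i$ lie in its unit ball. By (19), adding an element of $W$ cannot decrease the norm of a vector supported on a free pair. Hence $\|\bar e_i-\bar e_j\|=2$ whenever $\{i,j\}$ is free.

By comparison of volumes, a maximal subset of the unit ball with mutual distances at least $1$ has at most $3^d$ points. The open balls of radius $1$ about these points cover the unit ball. None contains a free pair, so by Lemma 4 each contains $\bar e_i$ for at most $d$ indices. Therefore $1/s<N\le d\,3^d$, which proves (a).

For part (b), write $B'=\bigcup_{p,q}(B+a_{pq})$ for a finite set $B\subset\mathbb R$, and fix $\eta>0$. The translations generate a free abelian group of finite rank. A large box in this group is a nonempty set $B$ with $|B'|\le(1+\eta)|B|$. Now

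$$\int|B\cap[t,t+1)|\,dt=|B|,\qquad\int|B'\cap[t,t+1+\varepsilon)|\,dt=(1+\varepsilon)|B'|.$$

So for some $t$ the set $H=(B-t)\cap[0,1)$ is nonempty and satisfies

$$|H'|\le(1+\varepsilon)(1+\eta)|H|.\tag{20}$$

Replacing $H$ by a union of many disjoint small translates of itself inside $[0,1)$ preserves (20) and makes $|H|$ arbitrarily large.

A continuous function can take arbitrary values on $H^n$. On that set, the right side of (6) is a fixed linear function of the values of a symmetric function on $(H')^n$. Comparing dimensions gives

$$|H|^n\le\binom{|H'|+n-1}n.$$

Letting $|H|\to\infty$ and then $\eta\to0$, we obtain $n!\le(1+\varepsilon)^n$. ∎

## REFERENCES

Braun, J., & Griebel, M. (2009). On a constructive proof of Kolmogorov's superposition theorem. *Constructive Approximation*, **30**, 653–675.

Donoho, D. L., & Elad, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proceedings of the National Academy of Sciences*, **100**, 2197–2202.

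Dzhenzher, S. V. (2026). Kolmogorov–Arnold against bounded translations. arXiv:2608.30710.

Dzhenzher, S. V., & Freedman, M. H. (2025). Kolmogorov–Arnold stability. arXiv:2504.05255.

Gribonval, R., & Nielsen, M. (2003). Sparse representations in unions of bases. *IEEE Transactions on Information Theory*, **49**, 3320–3325.

Hecht-Nielsen, R. (1987). Kolmogorov's mapping neural network existence theorem. *Proceedings of the IEEE International Conference on Neural Networks*, **III**, 11–13.

Hedberg, T. (1971). The Kolmogorov superposition theorem. Appendix II in H. S. Shapiro, *Topics in approximation theory* (Lecture Notes in Mathematics 187). Berlin: Springer.

Kahane, J.-P. (1975). Sur le théorème de superposition de Kolmogorov. *Journal of Approximation Theory*, **13**, 229–234.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, **114**, 953–956.

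Levin, M. (1990). Dimension and superposition of continuous functions. *Israel Journal of Mathematics*, **70**, 205–218.

Linial, N., & Novik, I. (2006). How neighborly can a centrally symmetric polytope be? *Discrete & Computational Geometry*, **36**, 273–281.

Lorentz, G. G. (1962). Metric entropy, widths, and superpositions of functions. *American Mathematical Monthly*, **69**, 469–485.

Rudin, W. (1991). *Functional analysis* (2nd ed.). New York: McGraw-Hill.

Sprecher, D. A. (1965). On the structure of continuous functions of several variables. *Transactions of the American Mathematical Society*, **115**, 340–355.

Sprecher, D. A. (1993). A universal mapping for Kolmogorov's superposition theorem. *Neural Networks*, **6**, 1089–1094.

Sternfeld, Y. (1985). Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel Journal of Mathematics*, **50**, 13–53.

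## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal E,\ \mathcal D_0,\ \mathcal D_1$ | the intervals $[0,1]$, $[0,1/5!]$, $[0,1+1/5!]$ |
| $x+t$ | the point $(x_1+t,\dots,x_n+t)$ |
| $\lambda_p,\ a_q$ | weights and translations |
| $s_n$ | Sprecher's step $\sum_{r\ge2n+2}1/r!$ |
| $\Lambda_M$ | integer vectors of length $M$ with sum zero |
| $\lvert m\rvert_1$ | sum of the absolute values of the entries of $m$ |
| $\lVert\mu\rVert,\ \delta_x$ | total variation of $\mu$; unit mass at $x$ |
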